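\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\uF}{\underline{F}_{c,H}}
\newcommand{\ta}{\widetilde{\alpha}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\xrightarrow{p}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A short proof of the central limit theorem for spiked\\ sample eigenvalues under missing observations}
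\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal component analysis is often applied to high-dimensional data with missing entries. Cheng, Li, Yin and Zhang recently described the limiting distribution of the spiked sample eigenvalues in this setting. Their argument relies on the limiting spectral distribution of the non-spiked block, the separation of its spectrum, and the central limit theorem for its linear spectral statistics. We give a self-contained proof that uses none of these results. The observations are inserted one at a time, and a single supermartingale controls the resolvent at one complex point. The proof needs only a finite fourth moment, allows multiple spikes, and gives their joint limit. We also record three corrections that the printed statement requires.
\end{abstract}

\section{Introduction}

Large data sets are seldom complete, and principal component analysis is commonly run after the unobserved entries have been set to zero. When the dimension is comparable to the sample size, the leading sample eigenvalues are then affected both by the missing entries and by the many noise coordinates. Inference based on these eigenvalues requires their limiting distribution.

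The usual framework is the spiked model of Johnstone \cite{J01}. For complete data, Baik and Silverstein \cite{BS06} found the limits of the spiked sample eigenvalues, and Paul \cite{P07} obtained their fluctuations for real Gaussian samples. Bai and Yao \cite{BY08,BY12} treated non-Gaussian populations with block-diagonal covariance, using a Schur complement to reduce the problem to a matrix of random quadratic forms of fixed size. Johnstone and Yang \cite{JY18} give a streamlined account for simple spikes and white noise, starting from the Mar\v{c}enko--Pastur and Bai--Yin theorems.

Cheng, Li, Yin and Zhang \cite{CLYZ} carried this approach over to missing observations. Their main theorem, \cite[Theorem 2.5]{CLYZ}, is a central limit theorem (CLT) for the spiked eigenvalues. Apart from a CLT for quadratic forms, proved in a supplement, the difficulty lies in the non-spiked block. For that block they invoke the three main theorems of Li, Pan, Yin and Zhou \cite{LPYZ}: convergence of the spectral distribution, absence of eigenvalues outside the support, and the CLT for linear spectral statistics. Those theorems assume sub-Gaussian entries, whereas \cite{CLYZ} assumes four moments. Local laws for dependent coordinates \cite{FMPW,MM26,MYZ} also describe such a block, but they have long proofs and need stronger concentration than four moments provide.

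Our goal is to prove the CLT directly under the fourth moment assumption. We begin with a multiple of the population covariance matrix and exchange one $n$-th of it for one observation at each step. One potential function of the resolvent grows in expectation by a factor of at most $1+C/n$ per step. This single inequality shows that no eigenvalue crosses the location of the spike, and it yields every resolvent estimate we need. The spiked eigenvalues are then located by counting signs, so no preliminary consistency result or Skorokhod representation is required. Besides standard linear algebra, we use only Burkholder's inequality and the martingale CLT. We obtain the joint limit of \cite[Theorem 2.7]{CLYZ} at the same time. The almost sure statements and the eigenvector results of \cite{CLYZ} are not treated here.

Several ingredients come from earlier work. Controlling a resolvent potential under rank-one updates is the barrier method of Batson, Spielman and Srivastava \cite{BSS}, applied to the extreme eigenvalues of isotropic samples by Srivastava and Vershynin \cite{SV} and by Chafa\"i and Tikhomirov \cite{CT}. Wang, Lau and Zhou \cite{WLZ} use a resolvent moment as the potential while exchanging summands. Our interpolation is a discrete characteristic flow, in the spirit of von Soosten and Warzel \cite{vSW}. The closest use of such a flow that we know is by Ma, Yu and Zhou \cite{MYZ}, who adapt a method of Henheik and Knowles to resample whole observations and cancel the mean rank-one jump against a drift. The Schur complement reduction is that of \cite{BY08}, and the martingale treatment of quadratic forms follows Baik and Silverstein's appendix to \cite{CDF}. What we add is the potential \eqref{pot}, for which the estimate closes in one pass with four moments, in any gap of the spectrum.

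Section \ref{sec2} describes the model and states the results. Section \ref{sec3} proves them, and Section \ref{sec4} proves two lemmas on quadratic forms.

We write $A^\top$ and $A^*$ for the transpose and the adjoint, $\circ$ for the entrywise product, and $|v|$ for the Euclidean norm. The operator norm is $\|A\|$, and $\|A\|_r=(\tr(A^*A)^{r/2})^{1/r}$ is the Schatten norm, for which we use H\"older's inequality freely. Scalars are identified with multiples of the identity. For real symmetric $A$, $\cN(A,x)$ is the number of eigenvalues greater than $x$. The constant $C$ may change from line to line, $n$ is always large, and $O_p$, $o_p$ and $\pto$ have their usual meanings.

\section{Model assumptions and main results}\label{sec2}

The population is the vector
\[
y=d\circ(\Sigma^{1/2}\xi)\in\mathbb{R}^p,\qquad \Sigma=\diag(\Sigma_N,\Sigma_S),\qquad p=N+S,
\]
where the two blocks are nonrandom and positive semidefinite. The entries of $\xi$ are i.i.d.\ from a fixed law with mean $0$ and variance $1$. The indicators $d_i\sim\mathrm{Ber}(\theta_i)$ are independent of each other and of $\xi$. The quantities $N$, $\Sigma_N$ and $\theta_1,\dots,\theta_N$ do not depend on $n$. The first $N$ coordinates of $y$ form a vector $u$ and the others form a vector $w$, independent of $u$. The covariance matrix of $y$ is
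\[
\tS=\E[\diag(d)\,\Sigma\,\diag(d)]=\diag(\Gamma,T),
\]
so $\|\tS\|\le\|\Sigma\|$. The blocks $\Gamma$ and $T$ are called $\tS_N$ and $\tS_S$ in \cite{CLYZ}. Let $\ta_1>\dots>\ta_K$ be the distinct eigenvalues of $\Gamma$, with multiplicities $n_1,\dots,n_K$. Let the columns of the $N\times n_k$ matrix $V_k$ be an orthonormal basis of the $k$-th eigenspace.

Given independent copies $y_1,\dots,y_n$ of $y$, put $U=(u_1,\dots,u_n)$, $W=(w_1,\dots,w_n)$ and
\[
\bS_n=\frac1n\sum_{i=1}^ny_iy_i^\top,\qquad \bS_{22}=\frac1nWW^\top,\qquad \underline{\bS}_{22}=\frac1nW^\top W.
\]
The eigenvalues of $\bS_n$ are $\lambda_{n,1}\ge\dots\ge\lambda_{n,p}$.

\begin{description}
\item[Assumption a.] $p/n\to c\in(0,\infty)$.
\item[Assumption b.] The entries of $\xi$ have a finite fourth moment.
\item[Assumption c.] $\|\Sigma\|$ is bounded, and the empirical spectral distribution of $T$ has a weak limit $H$.
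\item[Assumption d.] For large $n$, each $\ta_k$ is at distance bounded below from $0$ and from the spectrum of $T$. Moreover $\psi'(\ta_k)>0$, where
\[
\psi(a)=a\Big[1+c\int\frac{t}{a-t}\,H(dt)\Big].
\]
\end{description}
We write $\psi_k=\psi(\ta_k)$. The finite-sample version of $\psi$ is
\[
\psi_n(a)=a\,b_n(a),\qquad b_n(a)=1+\frac1n\tr T(a-T)^{-1}.
\]

Let $F_{c,H}$ be the generalized Mar\v{c}enko--Pastur law and $\uF=(1-c)\delta_0+cF_{c,H}$. Thus, for $z\in\mathbb{C}^+$, the Stieltjes transform $\underline m(z)$ of $\uF$ is the unique solution in $\mathbb{C}^+$ of $z=\psi(-1/\underline m)$. These laws serve only to express the constants as in \cite{CLYZ}, through the following standard computation \cite{SC}. Since $\psi'(\ta_k)>0$, uniqueness gives $\underline m(\psi(a))=-1/a$ for $a\in\mathbb{C}^+$ near $\ta_k$. Hence $\underline m$ continues analytically across an interval around $\psi_k$ and is real there, so this interval carries no mass. Evaluating and differentiating at $a=\ta_k$ gives
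\begin{equation}\label{const}
\int\frac{\uF(dx)}{\psi_k-x}=\frac1{\ta_k},\qquad
\int\frac{\uF(dx)}{(\psi_k-x)^2}=\frac1{\ta_k^2\psi'(\ta_k)},\qquad
1+cf_2(\psi_k)\ta_k=\frac{\psi_k}{\ta_k\psi'(\ta_k)},
\end{equation}
where $f_2(\lambda)=\int x(\lambda-x)^{-2}F_{c,H}(dx)$. The third identity follows from the first two.

We first state what is needed about the non-spiked block. Let $R(v)=(v-\underline{\bS}_{22})^{-1}$, with $R(v)=0$ if the inverse does not exist.

\begin{proposition}\label{prop}
Suppose that Assumptions a--d hold. Fix $k$ and $s\in\mathbb{R}$, and put $\alpha=\ta_k$, $\lambda=\psi_n(\alpha)$, $x=\lambda+s/\sqrt n$ and $R=R(\lambda)$. With probability tending to one, $x$ is positive, it is not an eigenvalue of $\bS_{22}$, and $\cN(\bS_{22},x)=\cN(T,\alpha)$. Furthermore,
\begin{gather}
\frac1n\tr R(x)=\frac1\alpha-\frac{s+o_p(1)}{\alpha^2\psi'(\alpha)\sqrt n},\qquad \|R(x)-R\|_2=O_p(1),\label{p1}\\
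\|R\|=O_p(n^{1/4}),\qquad \frac1n\tr R^2\pto\frac1{\alpha^2\psi'(\alpha)},\qquad \frac1n\sum_{i=1}^n\Big(R_{ii}-\frac1\alpha\Big)^2\pto0.\label{p2}
\end{gather}
\end{proposition}

Next comes the CLT. Put $j_k=\cN(\tS,\ta_k)$, so that $\ta_k$ has ranks $j_k+1,\dots,j_k+n_k$ among the eigenvalues of $\tS$. If $\ta_k>\|T\|$, then $j_k=n_1+\dots+n_{k-1}$.

\begin{thm}\label{main}
Suppose that Assumptions a--d hold. Jointly for $k=1,\dots,K$, the vectors
\[
\big(\sqrt n\,\{\lambda_{n,j_k+i}-\psi_n(\ta_k)\}\big)_{1\le i\le n_k}
\]
converge in distribution to the decreasingly ordered eigenvalues of
\[
\frac{1}{1+cf_2(\psi_k)\ta_k}\,V_k^\top\cC^kV_k .
\]
Here $\cC^1,\dots,\cC^K$ are jointly Gaussian centered symmetric $N\times N$ matrices with
\begin{equation}\label{cov}
\Cov(\cC^k_{j\ell},\cC^{k'}_{st})=\tau_{kk'}(\mathcal{E}_{j\ell,st}-\Gamma_{j\ell}\Gamma_{st})
+(\nu_{kk'}-\tau_{kk'})(\Gamma_{js}\Gamma_{\ell t}+\Gamma_{jt}\Gamma_{\ell s}),
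\end{equation}
where $\mathcal{E}_{j\ell,st}=\E[(uu^\top)_{j\ell}(uu^\top)_{st}]$ and, with $g_k(x)=\psi_k/(\psi_k-x)$,
\[
\tau_{kk'}=\int g_k\,d\uF\int g_{k'}\,d\uF,\qquad \nu_{kk'}=\int g_kg_{k'}\,d\uF.
\]
\end{thm}

\begin{remark}
For a single $k$ this is \cite[Theorem 2.5]{CLYZ} with three corrections. The statement is false if any one of them is omitted.

\emph{Centering.} In \cite{CLYZ} the eigenvalues are centered at $\psi_k$. By Theorem \ref{main}, this is valid exactly when $\sqrt n\{\psi_n(\ta_k)-\psi_k\}\to0$. It fails, for example, if $T=I$ and $p=\lfloor cn+n^{3/4}\rfloor$. The same point is made for complete data in \cite{JY18}.

\emph{Variance.} Our $\tau_{kk}$ is their $\tau_0(\psi_k)$, but our $\nu_{kk}$ is their printed $\nu_0(\psi_k)$ plus $1-c$. Ours is also the value given by their Lemmas 6.1 and 6.2. As a check, take complete Gaussian data with $N=1$ and $\Sigma_S=0$. The classical CLT gives variance $2\ta_1^2$, as does \eqref{cov}, while the printed formula gives $2c\ta_1^2$.

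\emph{Separation.} The printed Assumption d keeps $\ta_k$ away from the support of $H$, but not from individual eigenvalues of $T$. The proof in \cite{CLYZ} excludes such eigenvalues implicitly, by confining the spectrum of $\bS_{22}$ to the limiting support. To see that a condition is needed, take complete Gaussian data with $N=1$, $\Sigma=\diag(\alpha,\alpha,1,\dots,1)$ and $\alpha>1+\sqrt c$. Theorem \ref{main}, applied with $N=2$, shows that $\lambda_{n,1}$ fluctuates like the larger eigenvalue of a $2\times2$ Gaussian matrix. This limit has positive mean, so it is not a centered normal law.
\end{remark}

\section{Proof of theoretical results}\label{sec3}

\subsection{Proof of Proposition \ref{prop}}

Put $q(A)=w^\top Aw-\tr TA$ for a nonrandom complex matrix $A$, so that $\E q(A)=0$. The law of $w$ enters only through the following bounds, which are proved in Lemma \ref{lem1}:
\begin{equation}\label{Q}
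\E|q(A)|^2\le C\|A\|_2^2,\qquad \lim_{r\to\infty}\ \sup_n\sup_{\|A\|_2\le1}r^2\,\Prob(|q(A)|>r)=0 .
\end{equation}

\subsubsection{The interpolation and the potential}

The functions $b_n$ are analytic and converge uniformly on a fixed complex disc around $\alpha$. Set $a=\alpha+\ii n^{-1/2}$, $b=b_n(a)$ and $z=ab=\psi_n(a)$. Then $\psi_n'(\alpha)\to\psi'(\alpha)>0$ and
\begin{equation}\label{z}
z=\lambda+\ii\,\psi_n'(\alpha)n^{-1/2}+O(n^{-1}),\qquad -Cn^{-1/2}\le\Im b\le0 .
\end{equation}
Also $b\to b_0:=\psi(\alpha)/\alpha$. This limit is positive, because $b_0=\psi'(\alpha)+c\alpha\int t(\alpha-t)^{-2}H(dt)$. In particular $x$ and $z$ tend to $\alpha b_0>0$.

For $t=0,\dots,n$ define the complex symmetric matrices
\[
M_t=z-\frac1n\sum_{i\le t}w_iw_i^\top-\frac{n-t}{n}\,bT,\qquad G_t=M_t^{-1}.
\]
They lead from $M_0=b(a-T)$ to $M_n=z-\bS_{22}$. The inverses exist because, by \eqref{z},
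\begin{equation}\label{im}
C^{-1}n^{-1/2}\preceq\Im M_t\preceq Cn^{-1/2}.
\end{equation}
Assumption d, the definition of $b$ and the identity $\tr M_0G_0=S$ give, in turn,
\begin{equation}\label{G0}
\|G_0\|\le C,\qquad 1-\frac1n\tr TG_0=\frac1b,\qquad \tr G_0+\frac{n-S}{z}=\frac na .
\end{equation}
We have $-\Im\tr G_t=\tr G_t^*(\Im M_t)G_t$. Using this with \eqref{im}, at time $t$ and then at time $0$, we get
\begin{equation}\label{ward}
\|G_t\|_2^2\le C\sqrt n\,|\Im\tr G_t|\le Cn+C\sqrt n\,|\tr(G_t-G_0)| .
\end{equation}

The potential is $\Lambda_t=\Lambda(G_t)$, where
\begin{equation}\label{pot}
\Lambda(G)=1+\frac1n\|G\|_4^4+|\tr(G-G_0)|^2+|\tr T(G-G_0)|^2 .
\end{equation}
Note that $\Lambda_0\le C$. Fix a level $L\ge1$. From now on $n$ is large in terms of $L$, in particular $n\ge L$, and \emph{the constants $C$ do not depend on $L$}. We shall define events $\Omega_t\in\mathcal{F}_t:=\sigma(w_1,\dots,w_t)$ such that, whenever $\Lambda_{t-1}\le L$,
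\begin{itemize}
\item[(A)] $\Prob(\Omega_t^c\mid\mathcal{F}_{t-1})=o(1/n)$, uniformly in $t$ and in $w_1,\dots,w_{t-1}$;
\item[(B)] $\E(\Lambda_t\one_{\Omega_t}\mid\mathcal{F}_{t-1})\le(1+C/n)\Lambda_{t-1}$;
\item[(C)] on $\Omega_t$, the matrices $\Re M_{t-1}$ and $\Re M_t$ have equally many negative eigenvalues.
\end{itemize}

\subsubsection{One step}

Condition on $\mathcal{F}_{t-1}$, write $G=G_{t-1}$, $\Lambda=\Lambda_{t-1}$ and $w=w_t$, and assume $\Lambda\le L$. By \eqref{ward} and \eqref{pot},
\[
\|G\|^2\le\|G\|_2^2\le Cn,\qquad \|G\|_4^4\le n\Lambda .
\]
Let $F=(M_{t-1}+bT/n)^{-1}=(1+bGT/n)^{-1}G$, which does not depend on $w$. Then $\|F\|_r\le2\|G\|_r$ for every $r$, and
\begin{equation}\label{GF}
G-F=\frac bnFTG=\frac bnGTF,\qquad \|G-F\|_1\le\frac Cn\|G\|_2^2\le C .
\end{equation}
Since $M_t=F^{-1}-ww^\top/n$, the Sherman--Morrison formula gives
\begin{equation}\label{step}
G_t-G=\frac1n\big(\beta Fww^\top F-bFTG\big),\qquad \beta=\Big(1-\frac1nw^\top Fw\Big)^{-1}.
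\end{equation}
The two terms will almost cancel in expectation, because $\beta$ is close to $b$. Indeed, by \eqref{G0},
\[
\gamma:=\frac1b-\frac1\beta=\frac{q(F)+\tr T(F-G_0)}{n},
\]
so \eqref{Q}, \eqref{pot} and \eqref{GF} yield
\begin{equation}\label{gamma}
|\E\gamma|\le C\Lambda^{1/2}/n,\qquad \E|\gamma|^2\le C/n .
\end{equation}

\medskip\noindent\emph{Proof of (A).} Define
\[
\Omega=\Omega_t=\{|q(F)|\le n/(4b_0),\ |q(F^*F)|\le n\}.
\]
Both $\|F\|_2$ and $\|F^*F\|_2$ are at most $C\sqrt{Ln}$, so (A) follows from the second part of \eqref{Q}. On $\Omega$ we have
\begin{equation}\label{good}
\Re(1/\beta)\ge1/(2b_0),\qquad |\beta|\le2b_0,\qquad |Fw|^2\le Cn .
\end{equation}

\medskip\noindent\emph{Proof of (B).} We have $\beta-b=b\beta\gamma=b^2\gamma+b^2\beta\gamma^2$ and $|\gamma|\one_{\Omega^c}\le|\gamma|^2+\one_{\Omega^c}$. Together with \eqref{gamma}, \eqref{good} and (A), these give
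\begin{equation}\label{beta}
\E|\beta\one_\Omega-b|^2\le C/n,\qquad |\E(\beta-b)\one_\Omega|\le C\Lambda^{1/2}/n .
\end{equation}
Put $\Delta=(G_t-G)\one_\Omega$. For a matrix $A$ that does not depend on $w$, let $B=FAF$. By \eqref{GF} and \eqref{step},
\[
n\tr A\Delta=\Big\{\beta q(B)+(\beta-b)\tr TB-\frac{b^2}{n}\tr TGTB\Big\}\one_\Omega .
\]
The first term has mean $\E(\beta\one_\Omega-b)q(B)$, which is $O(n^{-1/2}\|B\|_2)$ by the Cauchy--Schwarz inequality. The third term is also $O(n^{-1/2}\|B\|_2)$. For the second we use \eqref{beta} and $|\tr TB|\le C\|B\|_1\le C\sqrt n\|B\|_2$. Therefore
\begin{equation}\label{lin}
|\E\tr A\Delta|\le C\Big(\frac{\|B\|_2}{n^{3/2}}+\frac{\Lambda^{1/2}\|B\|_1}{n^2}\Big),\qquad
\E|\tr A\Delta|^2\le C\frac{\|B\|_2^2}{n^2}.
\end{equation}

For $A=I$ and $A=T$ we have $\|B\|_1\le Cn$ and $\|B\|_2^2\le Cn\Lambda$. The bounds in \eqref{lin} become $C\Lambda^{1/2}/n$ and $C\Lambda/n$. Since $|\tr A(G-G_0)|\le\Lambda^{1/2}$,
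\begin{equation}\label{B1}
\E|\tr A(G+\Delta-G_0)|^2\le|\tr A(G-G_0)|^2+C\Lambda/n .
\end{equation}

For the quartic term take $A=G^*GG^*$. Because $G$ and $\Delta$ are symmetric, $\|\Delta G^*\|_2=\|G^*\Delta\|_2$. Expanding $\|(G+\Delta)(G+\Delta)^*\|_2^2$ thus gives
\[
\|G+\Delta\|_4^4\le\|G\|_4^4+4\Re\tr A\Delta+10\|G^*\Delta\|_2^2+2\|\Delta\|_4^4 .
\]
Now $\|B\|_2\le\|B\|_1\le4\|G\|_4^5\le4(nL)^{5/4}$, so $|\E\tr A\Delta|\le1$ by \eqref{lin}. By \eqref{GF}, \eqref{step} and \eqref{good}, we have $\|\Delta\|_4\le\|\Delta\|_1\le C$ and
\[
\E\|G^*\Delta\|_2^2\le\frac C{n^2}\big(n\,\E|G^*Fw|^2+\|G^*F\|_2^2\|G\|^2\big)\le\frac Cn\|G^*F\|_2^2\le C\Lambda .
\]
Hence $\E\|G+\Delta\|_4^4\le\|G\|_4^4+C\Lambda$. With \eqref{B1} this shows $\E\Lambda(G+\Delta)\le(1+C/n)\Lambda$, and (B) follows because $\Lambda_t\one_\Omega\le\Lambda(G+\Delta)$.

\medskip\noindent\emph{Proof of (C).} Join $M_{t-1}$ to $F^{-1}$, and $F^{-1}$ to $M_t$, by line segments. For $0\le r\le1$, the inverses along these segments are
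\[
(1+rbGT/n)^{-1}G\qquad\text{and}\qquad F+\frac{r\,Fww^\top F}{n(1-r+r/\beta)} .
\]
On $\Omega$ their norms are at most $C(nL)^{1/4}$, by \eqref{good}. Every matrix $M$ on the path has $\|\Im M\|\le Cn^{-1/2}$. Hence $\|M^{-1}\|\,\|\Im M\|<1$, and $\Re M=M-\ii\Im M$ is invertible. So no eigenvalue of the real symmetric matrix $\Re M$ changes sign along the path.

\subsubsection{Completion of the proof}

Let $\sigma$ be the first $t$ with $\Lambda_t>L$, or $n$ if there is none. By (B),
\[
(1+C/n)^{-t}\Lambda_{t\wedge\sigma}\one_{\Omega_1\cap\dots\cap\Omega_{t\wedge\sigma}}
\]
is a supermartingale. By (A), the events $\Omega_1,\dots,\Omega_\sigma$ all occur with probability $1-o(1)$. Markov's inequality then gives $\Prob(\Lambda_\sigma>L)\le C/L+o(1)$. So, with probability at least $1-C/L-o(1)$, every $\Lambda_t$ is at most $L$ and every $\Omega_t$ occurs.

Since $L$ is arbitrary, $\max_t\Lambda_t=O_p(1)$. Moreover $\Re M_0=b_0(\alpha-T)+o(1)$ in norm and $\Re M_n=\Re z-\bS_{22}$, so (C) gives
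\begin{equation}\label{sep}
\Prob\{\cN(\bS_{22},\Re z)=\cN(T,\alpha)\}\to1 .
\end{equation}
The matrices $\bS_{22}$ and $\underline{\bS}_{22}$ have the same nonzero eigenvalues. Hence $\Lambda_n=O_p(1)$ and \eqref{G0} give
\begin{equation}\label{Rz}
\|R(z)\|_4=O_p(n^{1/4}),\qquad \tr R(z)=\frac na+O_p(1)=\frac n\alpha-\frac{\ii\sqrt n}{\alpha^2}+O_p(1).
\end{equation}

It remains to move from $z$ to the real axis. By \eqref{Rz}, with probability tending to one there is no eigenvalue within $n^{-1/3}$ of $z$. With \eqref{sep}, this proves the first assertion of the proposition. It also gives $\|R(v)\|_4=O_p(n^{1/4})$ for $v\in\{\lambda,x,z\}$. For these $v$, the identity
\[
R(v)-R=(\lambda-v)RR(v)=(\lambda-v)R^2+(\lambda-v)^2R^2R(v)
\]
and H\"older's inequality yield $\tr R^2=O_p(n)$ and
\begin{equation}\label{move}
\|R(v)-R\|_2=O_p(1),\qquad \tr R(v)=\tr R-(v-\lambda)\tr R^2+O_p(1).
\end{equation}
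Take $v=z$, use \eqref{z}, and compare real and imaginary parts with \eqref{Rz}. We find $\tr R=n/\alpha+O_p(1)$ and $n^{-1}\tr R^2\pto1/(\alpha^2\psi'(\alpha))$. Taking $v=x$ now gives \eqref{p1}.

Only the diagonal entries are left. We have $zR(z)=1+W^\top G_nW/n$, and at the last step $G_nw_n=\beta Fw_n$. Hence $zR(z)_{nn}=\beta$. By \eqref{gamma} and $\Lambda_{n-1}=O_p(1)$, we have $\beta\pto b_0$, so $R(z)_{nn}\pto1/\alpha$. The variables $e_i=|R(z)_{ii}-1/\alpha|$ are identically distributed, which gives $n^{-1}\sum_i\min(e_i,1)^2\pto0$. Also $\sum_ie_i^4\le\|R(z)-1/\alpha\|_4^4=O_p(n)$. Since $e_i^2\le\min(e_i,1)(1+e_i^2)$, the Cauchy--Schwarz inequality gives $n^{-1}\sum_ie_i^2\pto0$. By \eqref{move} we may replace $R(z)$ by $R$, and \eqref{p2} follows.\hfill$\square$

\subsection{Proof of Theorem \ref{main}}

For a real $n\times n$ matrix $A$, put
\[
Z(A)=n^{-1/2}\{UAU^\top-(\tr A)\Gamma\}.
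\]
We apply Lemma \ref{lem2}(ii) to the matrices $A^k=\psi_kR(\psi_n(\ta_k))$, which are independent of $U$, with $r_k=\psi_k/\ta_k=\int g_k\,d\uF$. By \eqref{const} and \eqref{p2}, only the limit of $n^{-1}\tr A^kA^{k'}$ for $k\ne k'$ needs checking. The first identity in \eqref{const} shows that $\psi_k\ne\psi_{k'}$. So this limit is $\nu_{kk'}$, by \eqref{p1} and the identity $R(v)R(v')=\{R(v)-R(v')\}/(v'-v)$. The lemma gives
\begin{equation}\label{ZC}
(Z(A^1),\dots,Z(A^K))\xrightarrow{d}(\cC^1,\dots,\cC^K).
\end{equation}

Now fix $k$ and $s$, and use the notation of Proposition \ref{prop}. Let $\mu_{n,1}\ge\dots\ge\mu_{n,n_k}$ be the eigenvalues of
\begin{equation}\label{mu}
\alpha\psi'(\alpha)\,V_k^\top Z(R)V_k=\frac{V_k^\top Z(A^k)V_k}{1+cf_2(\psi_k)\ta_k},
\end{equation}
where the equality is \eqref{const}. The Schur complement of $x-\bS_{22}$ in $x-\bS_n$ is $(x/\alpha)(\alpha-Q)$, where $Q=(\alpha/n)UR(x)U^\top$. The numbers of negative eigenvalues of an invertible diagonal block and of its Schur complement add up to that of the whole matrix. So, with probability tending to one,
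\begin{equation}\label{count}
\cN(\bS_n,x)=\cN(T,\alpha)+\cN(Q,\alpha).
\end{equation}
By \eqref{p1} and Lemma \ref{lem2}(i), applied conditionally on $W$, we have $Z(R(x))=Z(R)+o_p(1)$ and
\[
Q=\Gamma+\frac1{\sqrt n}\Big\{\alpha Z(R)-\frac{s}{\alpha\psi'(\alpha)}\,\Gamma+o_p(1)\Big\}.
\]
Under a small symmetric perturbation $E$, the eigenvalue $\alpha$ of the fixed matrix $\Gamma$ splits into the eigenvalues of $\alpha+V_k^\top EV_k$, up to $O(\|E\|^2)$. The other eigenvalues stay on their side of $\alpha$. Hence the $n_k$ eigenvalues of $Q$ near $\alpha$ are $\alpha+\{\mu_{n,i}-s+o_p(1)\}/(\psi'(\alpha)\sqrt n)$, and \eqref{count} becomes
\[
\cN(\bS_n,\lambda+s/\sqrt n)=j_k+\#\{i\le n_k:\ \mu_{n,i}+o_p(1)>s\}.
\]

Put $\chi_{n,i}=\sqrt n(\lambda_{n,j_k+i}-\lambda)$. Then $\chi_{n,i}>s$ exactly when the left side is at least $j_k+i$. Thus, for all fixed $s$ and $\varepsilon>0$,
\[
\Prob(\chi_{n,i}>s,\ \mu_{n,i}<s-\varepsilon)+\Prob(\chi_{n,i}\le s,\ \mu_{n,i}>s+\varepsilon)\to0 .
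\]
The variables $\mu_{n,i}$ are tight, so letting $s$ run over a finite grid of mesh $\varepsilon$ shows that $\chi_{n,i}-\mu_{n,i}\pto0$. The theorem follows from \eqref{ZC}, \eqref{mu} and the continuity of ordered eigenvalues.\hfill$\square$

\section{Some lemmas}\label{sec4}

The first lemma is the only place where the missing mechanism has to be examined. For projections of a vector with i.i.d.\ entries, a similar tail bound is \cite[Proposition 1.4]{CT}.

\begin{lemma}\label{lem1}
If Assumption b holds and $\|\Sigma\|$ is bounded, then \eqref{Q} holds.
\end{lemma}

\begin{proof}
For martingale differences $X_i$, Burkholder's inequality \cite[Theorem 2.10]{HH} and Minkowski's inequality give $\|\sum_iX_i\|_{L^4}^2\le C\sum_i\|X_i\|_{L^4}^2$. Let $\eta_i$ be independent and centered, with bounded fourth moments. Applying this inequality once for the first bound and twice for the second, we get
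\begin{equation}\label{L4}
\Big\|\sum_iv_i\eta_i\Big\|_{L^4}\le C|v|,\qquad \Big\|\sum_{i\ne j}B_{ij}\eta_i\eta_j\Big\|_{L^4}\le C\|B\|_2 .
\end{equation}

We may take $A$ real and symmetric with $\|A\|_2\le1$. Restrict $\xi$, $d$ and $\theta$ to the last $S$ coordinates, and put
\[
\delta=d-\theta,\qquad B=\Sigma_S^{1/2}\diag(d)A\diag(d)\Sigma_S^{1/2},\qquad P=A\circ\Sigma_S .
\]
Then $w^\top Aw=\xi^\top B\xi$ and $\tr B=d^\top Pd$, so
\[
q(A)=\sum_iB_{ii}(\xi_i^2-1)+\sum_{i\ne j}B_{ij}\xi_i\xi_j+\sum_iP_{ii}(\delta_i^2-\E\delta_i^2)+\sum_{i\ne j}P_{ij}\delta_i\delta_j+2\delta^\top P\theta .
\]
Each of $\|B\|_2$, $\|P\|_2$ and $|P\theta|$ is at most $\|\Sigma\|$. For $|P\theta|$, apply the Cauchy--Schwarz inequality in each row. By \eqref{L4}, used conditionally on $d$ where $B$ appears, the last four terms are bounded in $L^4$.

In the first term, truncate and recenter to write $\xi_i^2-1$ as a bounded centered variable plus a centered variable of $L^2$ norm at most $\varepsilon$. We obtain $q(A)=q'+q''$ with $\E|q'|^4\le C_\varepsilon$ and $\E|q''|^2\le C\varepsilon^2$. This gives the variance bound, and also
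\[
r^2\,\Prob(|q(A)|>r)\le16C_\varepsilon r^{-2}+4C\varepsilon^2 .
\]
Let $r\to\infty$ and then $\varepsilon\to0$.
\end{proof}

The second lemma is a version of the CLT for quadratic forms in \cite{BY08,CDF} that allows the norms of the matrices to grow.

\begin{lemma}\label{lem2}
Let the columns $u_i$ of $U$ be i.i.d.\ from a fixed centered law on $\mathbb{R}^N$ with covariance $\Gamma$ and finite fourth moments.

\textup{(i)} For every nonrandom real matrix $A$, $\E\|Z(A)\|_2^2\le C\|A\|_2^2/n$.

\textup{(ii)} Let $(A^1,\dots,A^K)$ be real symmetric $n\times n$ matrices independent of $U$. Suppose that, for some constants $r_k$ and $\nu_{kk'}$,
\[
n^{-1/3}\|A^k\|\pto0,\qquad \frac1n\tr A^kA^{k'}\pto\nu_{kk'},\qquad \frac1n\sum_i(A^k_{ii}-r_k)^2\pto0 .
\]
Then the matrices $Z(A^k)$ converge jointly in distribution to centered Gaussian matrices with covariance \eqref{cov}, where $\tau_{kk'}=r_kr_{k'}$.
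\end{lemma}

\begin{proof}
We have $\sqrt nZ(A)=\sum_iA_{ii}(u_iu_i^\top-\Gamma)+\sum_{i\ne j}A_{ij}u_iu_j^\top$, and terms with different index sets $\{i,j\}$ are uncorrelated. This proves (i).

For (ii), pass to subsequences along which the hypotheses hold almost surely, and condition on the $A^k$. We may thus assume that they are nonrandom. Let $J^k$ be the strictly lower triangular part of $A^k$. Then
\[
n^{-1}\tr (J^k)^\top J^{k'}\to(\nu_{kk'}-r_kr_{k'})/2,\qquad \|J^k\|\le\lceil\log_2n\rceil\,\|A^k\|=o(\sqrt n).
\]
The norm bound follows by induction on the size: halving the index set writes $J^k$ as a direct sum of two smaller triangular parts plus one submatrix of $A^k$.

By (i), replacing each $A^k_{ii}$ by $r_k$ changes $Z(A^k)$ by $o_p(1)$. What remains is the martingale $n^{-1/2}\sum_iD_i^k$, where
\[
D_i^k=r_k(u_iu_i^\top-\Gamma)+u_i(h_i^k)^\top+h_i^ku_i^\top,\qquad h_i^k=\sum_{j<i}A^k_{ij}u_j .
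\]
By the martingale CLT \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device, it suffices to check Lindeberg's condition and the convergence in probability of the averaged conditional covariances to \eqref{cov}.

The terms $r_k(u_iu_i^\top-\Gamma)$ are i.i.d.\ and square integrable, so they satisfy Lindeberg's condition. The other terms satisfy Lyapunov's condition, since by \eqref{L4}
\[
\frac1{n^2}\sum_i\E|u_i|^4\,\E|h_i^k|^4\le\frac C{n^2}\sum_i\Big(\sum_j(A_{ij}^k)^2\Big)^2\le\frac C{n^2}\|A^k\|^2\|A^k\|_2^2\to0 .
\]

Write $h=h_i^k$ and $h'=h_i^{k'}$. Given $u_1,\dots,u_{i-1}$, the covariance of $(D_i^k)_{j\ell}$ and $(D_i^{k'})_{st}$ is
\[
r_kr_{k'}(\mathcal{E}_{j\ell,st}-\Gamma_{j\ell}\Gamma_{st})+\Gamma_{js}h_\ell h'_t+\Gamma_{jt}h_\ell h'_s+\Gamma_{\ell s}h_jh'_t+\Gamma_{\ell t}h_jh'_s
\]
plus a fixed linear form in $(h,h')$. The average of the linear form over $i$ tends to zero in probability, because $\E|n^{-1}\sum_ih_i^k|^2\le C\|J^k\|^2/n\to0$. Finally, $\|(J^k)^\top J^{k'}\|_2\le\|J^k\|\,\|A^{k'}\|_2=o(n)$, so (i) gives
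\[
\frac1n\sum_ih_i^k(h_i^{k'})^\top=\frac1nU(J^k)^\top J^{k'}U^\top\pto\frac{\nu_{kk'}-r_kr_{k'}}2\,\Gamma .
\]
The averaged conditional covariances therefore converge to \eqref{cov}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BY08} Bai, Z. D. and Yao, J. F. (2008). Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{44} 447--474.

\bibitem{BY12} Bai, Z. D. and Yao, J. F. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} \textbf{106} 167--177.

\bibitem{BS06} Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} \textbf{97} 1382--1408.

\bibitem{BSS} Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} \textbf{41} 1704--1721.

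\bibitem{CDF} Capitaine, M., Donati-Martin, C. and F\'eral, D. (2009). The largest eigenvalues of finite rank deformation of large Wigner matrices: convergence and nonuniversality of the fluctuations. With an appendix by J. Baik and J. W. Silverstein. \emph{Ann. Probab.} \textbf{37} 1--47.

\bibitem{CT} Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} \textbf{170} 847--889.

\bibitem{CLYZ} Cheng, H., Li, H., Yin, Y. and Zhang, Z. (2026). Limiting eigen-structure of spiked sample covariance matrices under missing observations. arXiv:2608.09135.

\bibitem{FMPW} Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

\bibitem{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press, New York.

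\bibitem{J01} Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} \textbf{29} 295--327.

\bibitem{JY18} Johnstone, I. M. and Yang, J. (2018). Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. arXiv:1810.10427.

\bibitem{LPYZ} Li, H., Pan, G., Yin, Y. and Zhou, W. (2024). Spectral analysis of Gram matrices with missing at random observations: convergence, central limit theorems, and applications in statistical inference. \emph{Ann. Statist.} \textbf{52} 1254--1275. Also arXiv:2609.02024.

\bibitem{MM26} Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.

\bibitem{MYZ} Ma, Y., Yu, L. and Zhou, W. (2026). Sample covariance matrices under quadratic-form concentration: an anisotropic local law and Tracy--Widom fluctuations at a random edge. arXiv:2612.24223.

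\bibitem{P07} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} \textbf{17} 1617--1642.

\bibitem{SC} Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} \textbf{54} 295--309.

\bibitem{vSW} von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. arXiv:1906.10677.

\bibitem{SV} Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} \textbf{41} 3081--3111.

\bibitem{WLZ} Wang, R., Lau, L. C. and Zhou, H. (2026). Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111.

\end{thebibliography}

\end{document}
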